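# Worst-Case Price of a Completely Unknown Control Matrix in MRAC of MIMO Switched Systems with Bounded Inputs and Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given exact measurements and finite excitation, a switched plant with matched uncertainty can follow a reference model without knowledge of its control matrix $B$. This paper shows how much of that property survives when the sensor error is at most $\delta$ and the input bound is $U$ times the bound on the ideal input. Deterministic controllers and norm-bounded $B$ are considered, with dwell time $T$.

For square plants with reference state matrix $-I$, the least worst-case tracking error is bounded on both sides in terms of approximation by polytopes with about $T/\delta$ vertices. For Euclidean constraints the bounds meet. If the number of inputs $m\to\infty$, $\delta\to0$ and $m^{-1}\ln(T/\delta)\to\beta$, the optimal normalized mean error tends to
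$$\max\Big\{0,\;1-U\sqrt{1-\exp(-2\beta)}\Big\}.$$
Accurate tracking therefore needs a ratio $T/\delta$ exponential in $m$. The lower bound uses a stable plant with a known, steep friction nonlinearity.

If $U>2$, the noise is small, and the singular values of $B$ are bounded below except for at most $k$ under the noise level, the required ratio is exponential in $k$ only.

## I. Introduction

Classical model reference adaptive control (MRAC) uses prior information about the control matrix, such as a sign or a lower bound on a determinant. Universal stabilizers avoid it by searching over gains [3], [4]. Glushchenko and Lastochkin [1], [2] avoid it by forming a scalar regression for the ideal gains. In [1] they treat switched MIMO plants with a matched nonlinearity. They obtain exponential tracking between unknown switches, assuming exact measurements, finite excitation, and no finite escape during learning.

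These results do not say whether the discarded information is dispensable when sensors are inexact and actuators are bounded. Robust data-driven MRAC, such as [5], relies on conditions on the collected data. Sharp limits of adaptive feedback have mostly been found for scalar discrete-time plants [6]–[8]. Lower bounds exponential in the dimension are known for discrete-time linear plants, where they stem from instability or underactuation [9], [10]. They do not cover a stable, fully actuated plant with a known state matrix.

This study finds the limit of all controllers for the plant class of [1], under bounded inputs, bounded sensor noise and a norm bound on $B$. There are three contributions.

- **C1.** For every deterministic controller, a stable square plant with steep matched friction is constructed on which the controller can try only about $T/\delta$ inputs per mode. This bounds the tracking error from below.
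- **C2.** A controller is given that needs no excitation assumption and tolerates infinitely many unknown switches. For Euclidean constraints it attains the lower bound as $m\to\infty$ and $\delta\to0$.
- **C3.** For Euclidean constraints, $U>2$, and a gap in the singular values of $B$, the exponential cost is shown to depend only on the number of singular values below the noise level.

Several ideas are borrowed. The geometric obstruction is the one behind lower bounds for volume computation [11]. The controller steers one direction at a time, as in approachability [12], and discards falsified models, as in [13], [14]. Its failures are counted as in the halving algorithm [15], and the search for an informative input follows the certificate viewpoint of [16].

Section II states the problem and Section III gives the results. Section IV evaluates the lower bound, and Section V concludes. Proofs are in the Appendix.

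### A. Definitions

The Euclidean norm is $|\cdot|$. Let $\mathcal D,\mathcal U\subset\mathbb R^m$ be origin-symmetric convex bodies with $\mathcal D\subset\mathcal U\subset U\mathcal D$, and put $\|B\|_{\mathcal D}=\max_{w\in\mathcal D}|Bw|$. In the *Euclidean case*, $\mathcal D$ is the unit ball and $\mathcal U=U\mathcal D$.

**Definition 1.** *For an integer $N\ge1$, $\lambda_N$ is the largest $\lambda\in[0,1]$ such that*
$$\lambda\mathcal D\subset\operatorname{conv}\{\pm u_1,\dots,\pm u_N\}\quad\text{for some }u_1,\dots,u_N\in\mathcal U.\tag{1}$$

By separation, the inclusion in (1) holds if and only if $\max_j|q^{\rm T}u_j|\ge\lambda$ for all $q$ with $\max_{w\in\mathcal D}q^{\rm T}w=1$.

The Borsuk–Ulam theorem [17] is used in this form: *a continuous odd map from the boundary of an origin-symmetric convex body in $\mathbb R^\ell$ to $\mathbb R^{\ell-1}$ has a zero.*

## II. Problem Statement

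The plant and reference model of [1] are supplemented with a noisy sensor:
$$\begin{gathered}\dot x=A_ix+B_i\big(u+\vartheta_i^{\rm T}\Psi(x)\big),\qquad t\in[t_i,t_{i+1}),\quad t_0=0,\\ \dot x_{ref}=A_{ref}x_{ref}+B_{ref}r,\qquad y=x+v,\qquad |v(t)|\le\delta .\end{gathered}\tag{2}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\Psi$ is locally Lipschitz, $v$ is measurable, and $0<\delta\le1$.

**Assumption 1.** *There are $K_i^x,K_i^r$ with $A_i+B_iK_i^x=A_{ref}$ and $B_iK_i^r=B_{ref}$. Moreover, $A_{ref}+A_{ref}^{\rm T}\le-2I$.*

Any Hurwitz matrix satisfies the last condition after a change of coordinates and time unit. The error $e=x-x_{ref}$ obeys
$$\dot e=A_{ref}e+B_i(u-u^*),\qquad u^*=K_i^xx+K_i^rr-\vartheta_i^{\rm T}\Psi(x).\tag{3}$$

**Assumption 2.** *For some $T\in(0,\infty)$ and all $i$:*

1. *$t_{i+1}-t_i\ge T$;*
2. *$\|B_i\|_{\mathcal D}\le1$ and $|e(0)|\le1$;*
3. *$u^*\in\mathcal D$ for all $t$ and $x$ with $|x-x_{ref}(t)|\le U+2$.*

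A *controller* is any deterministic causal map from $y$ to a measurable input with values in $\mathcal U$. It may know $\Psi$, $r$, $x_{ref}$, the reference model, $T$, $\delta$, $\mathcal D$ and $\mathcal U$. Its memory and speed are unrestricted. Feedback interconnections are assumed to be well posed.

By (3), every controller gives
$$|e|\le\rho:=U+1,\qquad|\dot e|\le L:=(1+\|A_{ref}\|)\rho.\tag{4}$$

**Goal.** *Determine*
$$E_{av}=\inf\sup\ \limsup_{t\to\infty}\frac1t\int_0^t|e(\tau)|\,d\tau,\qquad E_{max}=\inf\sup\ \sup_{t\ge0}|e(t)|.\tag{5}$$
*The infimum is over controllers. The outer supremum is over noises, references and plants that satisfy Assumptions 1 and 2 with $e(0)=0$.*

Two benchmarks fix the scale. The input $u=0$ gives $|e|\le1$. If the current $B_i$ were known, minimizing $(y-x_{ref})^{\rm T}B_iu$ over $u\in\mathcal D$ would give $\frac12\frac d{dt}|e|^2\le-|e|^2+2\delta$. Fast sampling of that law approaches the bound $\sqrt{2\delta}$ in every dimension.

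## III. Main Result

The lower bound comes from a plant with one strong direction, which friction blocks, and $m-1$ directions that respond below the noise level. An input that fails to overcome the friction reveals nothing about how close it came. Put
$$N(\tau)=\lceil10U\tau/\delta\rceil,\qquad \operatorname{sat}(a)=\max\{-1,\min\{a,1\}\}.$$

**Proposition 1.** *Let $n=m\ge2$, $A_{ref}=-I$, $B_{ref}=I$, $H\in(0,\infty]$ and $N=N(\min\{T,H\})$. There is a constant reference for which every controller admits a plant and a noise, satisfying Assumptions 1 and 2, with*
$$|e(t)|\ge(1-\lambda_N)(1-\exp(-t))-\delta\qquad\text{for all }t\le H.\tag{6}$$
*The plant has invertible $B_i$, $A_i=-I$, $t_i=iT$, $x(0)=x_{ref}(0)=0$ and $\Psi(x)=\operatorname{sat}(4x_1/\delta)$.*

For the upper bound, fix $\nu>0$ and say that a pair $(u,z)$ *fits* a matrix $B$ if
$$|z-B(u-d)|\le\nu\quad\text{for some }d\in\mathcal D.\tag{7}$$
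The pairs that fit a given $B$ form a convex, origin-symmetric set.

**Definition 2.** *A set $\mathcal B$ of matrices with $\|B\|_{\mathcal D}\le1$ is $(\varepsilon,\nu,\mu)$-testable if the following holds. For each finite nonempty $\mathcal S\subset\mathcal B$ and each $|p|\le1$, there is $u\in\mathcal U$ such that, whenever $p^{\rm T}z>\varepsilon$, the pair $(u,z)$ fails to fit at least $\mu|\mathcal S|$ members of $\mathcal S$.*

Take such a set, with $\varepsilon\ge0$, $0<\mu\le1$ and $0<\nu\le\eta\le1$. Let $\mathcal S_0\subset\mathcal B$ be a maximal $\nu/(3\rho)$-separated set in $\|\cdot\|_{\mathcal D}$. Put $h=9\delta/\nu$ and $\hat e=y-x_{ref}$. Starting from $\mathcal S=\mathcal S_0$, the controller acts on $[jh,(j+1)h)$ as follows.

1. It applies the constant input $u_j$ given by Definition 2 for $\mathcal S$ and
$$p_j=\hat e(jh)\big/\sqrt{|\hat e(jh)|^2+\eta^2}.$$
2. At the end of the step it computes
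$$z_j=\frac1h\Big[\hat e((j+1)h)-\hat e(jh)-A_{ref}\int_{jh}^{(j+1)h}\hat e\,d\tau\Big].\tag{8}$$
3. If $p_j^{\rm T}z_j>\varepsilon$, the step is a *failure*, and all matrices that $(u_j,z_j)$ does not fit are deleted from $\mathcal S$. An empty list is restored to $\mathcal S_0$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, let every $B_i$ be within $\delta$ of a member of $\mathcal B$ in $\|\cdot\|_{\mathcal D}$, and let $\delta\le\nu\eta^2/(9L^2)$. Then*
$$\begin{gathered}|e(t)|\le\exp(-t)|e(0)|+\varepsilon+5\eta+R(3+1/T),\\ \limsup_{t\to\infty}\frac1t\int_0^t|e|\,d\tau\le\varepsilon+5\eta+\frac RT,\qquad R=\frac{18\rho nm\,\delta}{\mu\nu}\ln\frac{7\rho}{\nu}.\end{gathered}\tag{9}$$

It remains to find how large the eliminated fraction $\mu$ can be.

**Proposition 3.** *Let $0<\eta\le1$.*

1. *For every $N$, the set of all $B$ with $\|B\|_{\mathcal D}\le1$ is $(1-\lambda_N+\eta,\ \eta,\ 1/(2N))$-testable.*
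2. *In the Euclidean case, let $n=m>k\ge0$ and $0<s\le1$. Let $\mathcal B$ consist of the matrices of rank at least $m-k$ whose nonzero singular values lie in $[s,1]$. Suppose that $U>2$, or that $U>1$ and $k=0$. Then $\mathcal B$ is $(\eta,\ c\eta s/m,\ C^{-k-1}/m)$-testable, where $c\in(0,1/2]$ and $C\ge1$ depend only on $U$.*

The propositions combine into two theorems. The first concerns a control matrix about which only the norm bound is known.

**Theorem 1.** *Let Assumptions 1 and 2 hold. In statements 1 and 3, let $n=m\ge2$, $A_{ref}=-I$ and $B_{ref}=I$.*

1. *For every finite $H>0$,*
$$E_{av}\ge1-\lambda_{N(T)}-\delta,\qquad E_{max}\ge\big(1-\lambda_{N(\min\{T,H\})}\big)(1-\exp(-H))-\delta.\tag{10}$$
2. *For every $N\ge1$ and $\eta\in(0,1]$ with $\delta\le\eta^3/(9L^2)$,*
$$E_{av}\le1-\lambda_N+6\eta+R/T,\qquad E_{max}\le1-\lambda_N+6\eta+R(3+1/T),\tag{11}$$
*where $R=36\rho nmN\delta\,\eta^{-1}\ln(7\rho/\eta)$.*
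3. *In the Euclidean case, fix $U\ge1$ and let $m\to\infty$, $\delta\to0$. If $m^{-1}\ln(T/\delta)\to\beta\in[0,\infty)$, then*
$$E_{av}\to\max\Big\{0,\;1-U\sqrt{1-\exp(-2\beta)}\Big\}.\tag{12}$$
*If $m^{-1}\ln(\min\{T,1\}/\delta)\to\beta$, then $E_{max}$ has this limit.*

In the setting of statement 3, the mean error vanishes exactly when
$$\beta\ge\tfrac12\ln\frac{U^2}{U^2-1}.$$
For the peak error a long dwell time does not help, and the sensor itself must be exponentially accurate. At $\beta=0$, no controller is asymptotically better than $u=0$.

The second theorem identifies prior information that reduces this cost.

**Theorem 2.** *Let Assumptions 1 and 2 hold in the Euclidean case, with $n=m>k\ge0$ and $0<s\le1/2$. Restrict (5) to plants in which all singular values of each $B_i$ lie in $[s,1]$, except for at most $k$ that do not exceed $\delta$.*

1. *If $k\ge1$, $A_{ref}=-I$ and $B_{ref}=I$, then (10) holds with each $\lambda_N$ replaced by $U\sqrt{1-N^{-2/k}}$. In particular, for $\delta\le1/4$, the inequality $E_{av}\le1/4$ requires*
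$$T/\delta\ge\big(\exp(k/(8U^2))-1\big)/(10U).\tag{13}$$
2. *Suppose that $U>2$, or that $U>1$ and $k=0$. There are $c_1,C_1>0$, depending only on $U$, such that for $\eta\in(0,1]$ and $\delta\le c_1s\eta^3/(mL^2)$,*
$$E_{av}\le6\eta+\frac RT,\qquad E_{max}\le6\eta+R\Big(3+\frac1T\Big),\qquad R=\frac{C_1^{k+1}m^4\delta}{\eta s}\ln\frac{2m}{\eta s}.\tag{14}$$

**Remark 1.** There is no conflict with the noise-free theorem of [1]. Its adaptive law compares a threshold with a regressor proportional to $\det(B_i^{\rm T}B_i)$. The results above show that, with noise and bounded inputs, no redesign can remove the sensitivity to small singular values. For fixed $U>1$, a fixed lower bound on them ($k=0$) turns an exponential requirement into a polynomial one.

**Remark 2.** Proposition 1 needs neither an external disturbance nor fast switching, because the matched nonlinearity itself hides the input. The proof does use a slope of $\Psi$ of at least $4/\delta$, as in a regularized model of dry friction. It also uses the fact that only the state is measured.

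## IV. Numerical Example

Take the Euclidean case with $U=1.1$ and $\delta=10^{-3}$. The table evaluates (10) by means of (A5), with all entries rounded down. No simulation is involved.

| $m$ | Lower bound on $E_{av}$ for $T=1$ | Dwell time necessary for $E_{av}\le0.1$ |
|---|---|---|
| 20 | 0.12 | $3$ |
| 50 | 0.38 | $4\cdot10^{7}$ |
| 200 | 0.67 | $10^{43}$ |

With a known control matrix, an error below $0.045$ is attainable in all three cases, for any dwell time.

## V. Conclusion

With bounded inputs and sensor noise, the worst-case price of a completely unknown, norm-bounded control matrix is governed by polytope approximation. In the square Euclidean setting of Theorem 1, the optimal error and the critical exponential rate were found exactly in the high-dimensional limit. Under a singular value gap and $U>2$, the exponent is of the order of the number of weak directions.

The controller establishes attainability and is not computationally efficient. The exact rate in Theorem 2, and its upper bound for $k\ge1$ and $1<U\le2$, remain open.

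## Appendix

*Proof of Proposition 1.* Put $\lambda=\lambda_N$ and assume $\lambda<1$, since otherwise (6) is trivial. Set
$$\sigma=\delta/(2U),\qquad\alpha=\sqrt{1-\sigma^2},\qquad b=(1,0,\dots,0)^{\rm T},\qquad r=\alpha(1-\lambda)b.$$
Let $u^0$ be the response of the controller to $y\equiv0$.

Divide each interval $[iT,(i+1)T]\cap[0,H]$ of positive length into $N$ equal cells. Each cell has length at most $\delta/(10U)$, and the average of $u^0$ over it belongs to $\mathcal U$. By the separation form of (1), there is $q_i$ such that
$$\max_{w\in\mathcal D}q_i^{\rm T}w=1,\qquad|q_i^{\rm T}\bar u|\le\lambda\quad\text{for all cell averages }\bar u\text{ of mode }i.\tag{A1}$$
Choose $d_i\in\mathcal D$ with $q_i^{\rm T}d_i=1$. Choose $Q_i\in\mathbb R^{(m-1)\times m}$ with kernel $\mathbb Rd_i$ and $\|Q_i\|_{\mathcal D}\le1$. Define
$$B_i=\begin{bmatrix}\alpha q_i^{\rm T}\\ \sigma Q_i\end{bmatrix},\qquad\vartheta_i^{\rm T}=-\lambda d_i.$$
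After time $H$, keep the last mode.

The matrix $B_i$ is invertible, $\|B_i\|_{\mathcal D}\le1$, and $B_id_i=\alpha b$. With $K_i^x=0$ and $K_i^r=B_i^{-1}$,
$$u^*=\big(1-\lambda+\lambda\Psi(x)\big)d_i\in\mathcal D\quad\text{for all }x.$$
Thus Assumptions 1 and 2 hold.

Drive this plant by $u^0$ and write $x=(x_1,x')$:
$$\dot x_1=-x_1+\alpha\big(q_i^{\rm T}u^0-\lambda\Psi(x)\big),\qquad\dot x'=-x'+\sigma Q_iu^0.$$
The second equation gives $|x'|\le\sigma U=\delta/2$.

Suppose that $|x_1|$ reaches $\delta/2$ at some $t''\le H$, and let $t'<t''$ be the last time with $|x_1|=\delta/4$. On $[t',t'']$ the sign $\varsigma$ of $x_1$ is constant and $\Psi=\varsigma$. Hence
$$\frac\delta4\le\int_{t'}^{t''}\alpha\big(\varsigma q_i^{\rm T}u^0-\lambda\big)\,dt,$$
where $i$ is the current mode. By (A1), every complete cell contributes at most zero. There are at most two incomplete cells, and each contributes at most $U\cdot\delta/(10U)$. This gives $\delta/4\le\delta/5$, a contradiction.

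Therefore $|x_1|<\delta/2$ and $|x|<\delta$ up to time $H$. The noise $v=-x$, continued by zero after $H$, is admissible and gives $y=0$ on $[0,H]$. The constructed trajectory is thus the closed-loop trajectory on this interval. Finally,
$$|e(t)|\ge\alpha(1-\lambda)(1-\exp(-t))-\delta/2,$$
and $\alpha\ge1-\delta/2$ yields (6). ∎

*Proof of Proposition 2.* The hypotheses imply
$$\delta\le h\le\eta^2/L^2,\qquad2\le\rho\le L/2,\qquad\rho\delta\le\nu/3.$$
Let $w_j$ be the average of $B_i(u_j-u^*)$ over step $j$, where $i$ is the current mode. By (3) and (8),
$$|w_j|\le\rho,\qquad|z_j-w_j|\le(2+h\|A_{ref}\|)\delta/h\le\nu/3.\tag{A2}$$

*Number of failures.* Comparison of volumes gives $|\mathcal S_0|\le(7\rho/\nu)^{nm}$. Call the steps from one initialization of the list to the next a *run*. Each failure deletes at least a fraction $\mu$ of the list. A run therefore has at most
$$M=\lfloor\mu^{-1}\ln|\mathcal S_0|\rfloor+1\le2\mu^{-1}nm\ln(7\rho/\nu)$$
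failures, and $\rho hM\le R$.

For each $i$, some $\hat B\in\mathcal S_0$ is within $\delta+\nu/(3\rho)$ of $B_i$. Consider a step inside mode $i$, and let $d\in\mathcal D$ be the average of $u^*$ over it. Since $u_j-d\in\rho\mathcal D$,
$$|z_j-\hat B(u_j-d)|\le\nu/3+\rho\delta+\nu/3\le\nu.$$
Such a step cannot delete $\hat B$. Every completed run thus has a switching instant in the interior of its time span.

Any $l$ consecutive steps contain at most $lh/T+1$ completed runs and meet at most two other runs. Their number of failures is at most
$$M(lh/T+3).\tag{A3}$$

*Error bound.* Let $V(e)=\sqrt{|e|^2+\eta^2}$ and $V_j=V(e(jh))$. The gradient of $V$ has norm at most one and Lipschitz constant $1/\eta$. Also $p_j=\nabla V(\hat e(jh))$ and $|e|^2/V\ge V-\eta$. By (3) and (4), during step $j$,
$$\dot V\le-V_j+Lh+\eta+p_j^{\rm T}B_i(u_j-u^*)+\rho(\delta+Lh)/\eta.$$
Here $Lh+\rho(\delta+Lh)/\eta\le L^2h/\eta\le\eta$.

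Let $f_j=1$ for a failure and $f_j=0$ otherwise. By (A2), $p_j^{\rm T}w_j\le\varepsilon+\eta+\rho f_j$. Integration over the step gives
$$V_{j+1}\le(1-h)V_j+h(\varepsilon+3\eta+\rho f_j).\tag{A4}$$
Put $f_j=0$ for $j<0$. Exchanging sums and using (A3),
$$\sum_{a\ge1}(1-h)^{a-1}f_{j-a}=\sum_{l\ge1}h(1-h)^{l-1}\sum_{a=1}^lf_{j-a}\le M(1/T+3).$$
Hence
$$V_j\le\exp(-jh)|e(0)|+\varepsilon+4\eta+R(3+1/T).$$
During step $j$ one has $|e(t)|\le V_j+Lh$ and $\exp(-jh)\le\exp(-t)+h$. Since $(L+1)h\le\eta$, the first bound in (9) follows.

Summation of (A4) gives
$$h\sum_{j<l}V_j\le V_0+lh(\varepsilon+3\eta)+R(lh/T+3).$$
Dividing by $lh$ and using $|e|\le V_j+Lh$ proves the second bound. ∎

*Proof of Proposition 3.* For statement 1, take points $u_1,\dots,u_N$ that attain $\lambda_N$. For $B\in\mathcal S$, put $\omega=\max_{w\in\mathcal D}p^{\rm T}Bw\le1$. By (1), one of the $2N$ points $u=\pm u_j$ satisfies $p^{\rm T}Bu\le-\lambda_N\omega$. If $(u,z)$ fits $B$, then
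$$p^{\rm T}z\le(1-\lambda_N)\omega+\eta\le1-\lambda_N+\eta.$$
Some point serves at least $|\mathcal S|/(2N)$ matrices in this way, which proves the statement.

For statement 2, choose $U'\in(0,U)$ and $c\in(0,1/2]$ so that $\kappa=(1+3c)/U'$ satisfies $\kappa<1/2$ if $U>2$, and $\kappa<1$ otherwise. Put $\nu=c\eta s/m$. If $k=0$, set $J=1$. If $k\ge1$, set
$$\Delta=\sqrt{2-2\kappa-4\kappa^2}>0,\qquad J=\lfloor(1+2/\Delta)^k\rfloor+1.$$
Let $\mu'=1/(2mJ(J+1))$.

Some rank $\ell\ge m-k$ is shared by at least a fraction $1/(k+1)$ of $\mathcal S$. Below, probabilities refer to a uniformly drawn member of that rank. For a suitable $C$, one has $\mu'/(k+1)\ge C^{-k-1}/m$. It therefore suffices to refute the following supposition: *every $u\in\mathcal U$ has a response $z(u)$ with $p^{\rm T}z(u)>\eta$ such that $(u,z(u))$ fails to fit with probability less than $\mu'$.*

*Step 1: continuous responses.* Take an origin-symmetric polytope between $U'\mathcal D$ and $\mathcal U$, and triangulate its boundary $\Sigma$. Keep $z$ at the vertices and extend it affinely over each simplex. Then $z$ is continuous on $\Sigma$ and $p^{\rm T}z>\eta$. A simplex has at most $m$ vertices, so by convexity each pair $(u,z(u))$ fails to fit with probability less than $m\mu'$.

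*Step 2: the responses lie within $2m\nu$ of an $\ell$-dimensional subspace $Y$.* This is clear if the vertex responses span fewer than $\ell$ dimensions. Otherwise choose $\ell$ of them whose parallelepiped has the largest $\ell$-volume $W$, and let $Y$ be their span.

Add any vertex response $z$. Since $(\ell+1)\mu'\le1$, the corresponding $\ell+1$ pairs fit a common matrix. The responses are thus within $\nu$ of its range, and their projections onto that range are linearly dependent. Scale a dependence so that its largest coefficient has modulus one. This shows that one response is within $(\ell+1)\nu$ of the span of the others.

Computing their $(\ell+1)$-volume in two ways gives
$$W\operatorname{dist}(z,Y)\le(\ell+1)\nu W.$$
The claim follows at the vertices, and on all of $\Sigma$ by convexity.

*Step 3: each matrix has a strong direction that most matrices regard as weak.* Let $P$ be the orthogonal projector onto $Y$. Since $2m\nu\le\eta$, the function $\phi(u)=p^{\rm T}Pz(u)$ is positive on $\Sigma$. Define
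$$\zeta(u)=\frac{\phi(-u)z(u)-\phi(u)z(-u)}{\phi(u)+\phi(-u)}.$$
The map $P\zeta$ is continuous and odd. Its values lie in $Y\cap p^\perp$, which has dimension $\ell-1$. For each $B$ of rank $\ell$, the Borsuk–Ulam theorem gives a point $w_B\in\Sigma\cap(\ker B)^\perp$ with $P\zeta(w_B)=0$. By Step 2, $|\zeta(w_B)|\le2m\nu$.

The pair $(w_B,\zeta(w_B))$ is a convex combination of $(w_B,z(w_B))$ and $-(-w_B,z(-w_B))$. It therefore fits a random $B'$, except with probability less than $2m\mu'$. When it fits, $|B'(w_B-d)|\le3m\nu$ for some $|d|\le1$, and so
$$\operatorname{dist}(w_B,\ker B')\le1+3m\nu/s\le1+3c.$$
As $|w_B|\ge U'$, the unit vector $w_B/|w_B|$ is then within $\kappa$ of $\ker B'$.

*Step 4: packing.* Draw $B^0,\dots,B^J$ independently, and let $g_0,\dots,g_J$ be their unit vectors from Step 3. A union bound over the $J(J+1)$ ordered pairs shows that, with positive probability,
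$$g_a\perp\ker B^a,\qquad\operatorname{dist}(g_a,\ker B^{a'})\le\kappa\quad\text{for all }a\ne a'.$$
For $k=0$ the kernels are trivial, which contradicts $\kappa<1$.

For $k\ge1$ these relations give $|g_a^{\rm T}g_{a'}|\le\kappa$. Project $g_1,\dots,g_J$ orthogonally onto $\ker B^0$. Each discarded component has norm at most $\kappa$, so the projections have pairwise squared distances at least $2-2\kappa-4\kappa^2=\Delta^2$. They lie in a unit ball of dimension at most $k$. Comparison of volumes gives $J\le(1+2/\Delta)^k$, contrary to the choice of $J$. ∎

*Proof of Theorem 1.* Statement 1 is Proposition 1, with $H=\infty$ for the mean error. Statement 2 follows from Proposition 2 and the first part of Proposition 3.

For statement 3, let $q$ be uniform on the unit sphere of $\mathbb R^m$. Then
$$\pi_m(a):=\Pr\{|q_1|\ge a\}=\frac{\int_a^1(1-t^2)^{(m-3)/2}\,dt}{\int_0^1(1-t^2)^{(m-3)/2}\,dt}.$$
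Substitute $1-t^2=(1-a^2)(1-\tau^2)$ in the numerator. Since $t\ge\tau$, this gives $\pi_m(a)\le(1-a^2)^{(m-1)/2}$.

Under (1), the $N$ sets $\{q:|q^{\rm T}u_j|\ge\lambda\}$ cover the sphere. Hence $N\pi_m(\lambda/U)\ge1$, and
$$\lambda_N\le U\sqrt{1-N^{-2/(m-1)}}.\tag{A5}$$

Conversely, let $m^{-1}\ln N\to\beta>0$. Take $a,\xi>0$ with $(a+2\xi)^2<1-\exp(-2\beta)$. For $m\ge3$,
$$\pi_m(a+\xi)\ge\xi\big(1-(a+2\xi)^2\big)^{m/2},$$
so $N\pi_m(a+\xi)$ grows exponentially in $m$.

Fix a $\xi$-net of the sphere with at most $(3/\xi)^m$ points, and draw $N$ independent uniform unit vectors. The probability that some net point has absolute inner product below $a+\xi$ with all of them is at most
$$(3/\xi)^m\exp\big(-N\pi_m(a+\xi)\big)\to0.$$
For large $m$ there are therefore $N$ unit vectors such that every unit $q$ has absolute inner product at least $a$ with one of them. Multiplying them by $U$ gives $\lambda_N\ge\min\{1,Ua\}$. Together with (A5), which also covers $\beta=0$, this proves
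$$\lambda_N\to\min\Big\{1,\;U\sqrt{1-\exp(-2\beta)}\Big\}.\tag{A6}$$

The lower limits now follow from (10) and (A6). For $E_{max}$, first fix $H\ge1$ and then let $H\to\infty$.

For the upper limits with $\beta>0$, use (11) with fixed $\eta$ and $N=\lceil\exp(\beta'm)\rceil$, where $0<\beta'<\beta$. The terms containing $R$ tend to zero; for $E_{max}$ this uses $3+1/T\le4/\min\{T,1\}$. Then let $\beta'\uparrow\beta$ and $\eta\downarrow0$. For $\beta=0$, the input $u=0$ gives the upper bound one. ∎

*Proof of Theorem 2.* For statement 1, apply Proposition 1 in dimension $k+1$. In the Euclidean case $d_i=q_i$, and $Q_i$ can be taken with orthonormal rows. The singular values of $B_i$ are then $\alpha\ge1/2$, once, and $\sigma\le\delta$, $k$ times.

Append $m-k-1$ decoupled, noise-free channels $\dot x_j=-x_j+u_j$ with zero references and zero initial states. The enlarged plant belongs to the stated class. Any controller for it, together with the appended channels, is a controller for the first $k+1$ channels with input norm at most $U$. Thus (6) and (A5) give the first claim.

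If $E_{av}\le1/4$ and $\delta\le1/4$, then for $N=N(T)$,
$$\frac1{4U^2}\le1-N^{-2/k}\le\frac{2\ln N}{k}.$$
Since $N\le10UT/\delta+1$, (13) follows.

For statement 2, set the exceptional singular values of $B_i$ to zero. This moves $B_i$ by at most $\delta$ and produces a member of the set in the second part of Proposition 3. Proposition 2 with $\varepsilon=\eta$, $\nu=c\eta s/m$ and $\mu=C^{-k-1}/m$ gives (14), with $c_1=c/9$ and a sufficiently large $C_1$. ∎
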